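# Feasible sets of mathematical programs with systems of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which sets occur as feasible sets of mathematical programs with systems of equilibrium constraints, when the upper-level variable ranges over a $d$-dimensional cube and $m$ real quantities of the lower level are observed. The lower level satisfies the compactness, semicontinuity and quasi-convexity assumptions of Lin's existence theory. It may have any number of followers, acting in arbitrary Hausdorff topological vector spaces. A compact set occurs if and only if it carries a Čech stable homotopy class of degree one over the cube, and then $\max\{m,d+3\}$ scalar followers suffice. Integral homology can replace stable homotopy exactly when $d\le 3$. Among compact semialgebraic sets, the same condition characterizes the projections of Nash equilibrium graphs of finite games with payoffs affine in the parameter. For such sets, given by rational data in fixed dimensions, the condition is decidable.

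**Keywords** Mathematical program with system of equilibrium constraints · Nash equilibrium constraints · Feasible set · Stable selection · Fixed point transfer

## 1 Introduction

Fix $d\ge1$ and put $X=[-1,1]^d$. A *system* over $X$ consists of a nonempty set $I$ of followers and, for each $i\in I$, a convex subset $Y_i$ of a Hausdorff topological vector space $V_i$, a multivalued map $T_i:X\multimap Y_i$ and a function $f_i:X\times Y\times Y_i\to\mathbb R$, where $Y=\prod_{i\in I}Y_i$. We assume:

- **(A1)** $T_i$ is continuous and has nonempty compact convex values;
- **(A2)** $f_i$ is upper semicontinuous and quasi-convex in its last variable, and $f_i(x,y,y_i)\ge0$ for all $(x,y)$.

The feasible set of the system is
$$H=\{(x,y)\in X\times Y:\ y_i\in T_i(x),\ f_i(x,y,v_i)\ge0\ \text{ for all } v_i\in T_i(x),\ i\in I\}.$$
Let a continuous map $p:X\times Y\to\mathbb R^m$ collect the quantities that matter to the leader. We consider the program of type II of Lin [17]:

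**MPSEC II:** $\min h(x,p(x,y))$ subject to $(x,y)\in H$.

This is the minimization of $h$ over
$$G=\{(x,p(x,y)):(x,y)\in H\}\subseteq X\times\mathbb R^m .$$
Any set obtained in this way is called an *outcome set*. Additional upper-level inequalities are left out, since they can cut out any closed subset.

Two special cases will be used. With $n$ followers, $T_i\equiv[-R,R]$ and $f_i=F_i(x,y)(v_i-y_i)$ for a continuous map $F$, we obtain a variational inequality on the cube $Q=[-R,R]^n$:

**MPVI:** $\min h(x,z)$ subject to $x\in X$, $z\in Q$ and
$$\langle F(x,z),v-z\rangle\ge0\quad\text{for all } v\in Q. \tag{1}$$

If the followers choose mixed strategies in a finite game whose payoffs depend continuously on $x$, and $f_i$ is the loss from deviating to $v_i$, we obtain Nash equilibrium constraints:

**MPNEC:** $\min h(x,p(x,y))$ subject to $y$ being a Nash equilibrium of the game at $x$.

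Under (A1) and (A2), the set $H$ is compact and meets every fibre over $X$, so MPSEC II is solvable for lower semicontinuous $h$ [17, Sect. 4]. The question addressed here is what else these assumptions force on the feasible set.

Several necessary conditions are known for narrower classes of problems. For $d=1$, the fixed points of a continuous family of self-maps of a cube contain a connected set joining the two ends of $X$ (Browder [4]). The equilibrium graph of finite games projects with degree one (Kohlberg and Mertens [15]). Homologically essential projections are studied in [18, 20]. Dold [9] attached a transfer in stable homotopy to a continuous family of finite-dimensional fixed point problems.

In the converse direction, Levy [16] and Vigeral and Viossat [25] showed that every nonempty compact semialgebraic subset of a cube is a projection of the equilibrium set of a finite game. Cotrina and Fierro [7] give an inverse theorem for a single generalized game. The closest result to ours is also in [16]: every upper semicontinuous semialgebraic map with nonempty *convex* values in a cube is a projection of the equilibrium map of a parametrized game. Solution maps of convex programs are represented by fixed points in [13]. When the lower level need not be solvable, linear complementarity constraints represent every finite union of polyhedra [1].

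We give a condition that is both necessary and sufficient. We call it the existence of a *stable selection* (Definition 2.1). For a semialgebraic set, it asks for a continuous selection after $X$ has been reparametrized, with degree one, by a stably parallelizable manifold. The main results are the following.

1. A compact set $G\subseteq X\times\mathbb R^m$ is an outcome set if and only if it has a stable selection. It is then given by (1) with $n=\max\{m,d+3\}$ (Theorem 3.1).
2. Degree one in integral Čech homology is equivalent to this condition for $d\le3$, and is strictly weaker for every $d\ge4$ (Theorem 3.2).
3. Finite games with payoffs affine in $x$ produce exactly the compact semialgebraic subsets of $X\times[0,1]^m$ that have a stable selection (Theorem 4.1). For fixed $d,m$ and rational data this is decidable (Theorem 4.2).

The necessity proof extends Dold's construction to arbitrary systems, without metrizability or local convexity. Sufficiency rests on Spanier–Whitehead duality. The treatment of zero sets, and of their decidability, through extensions of sphere-valued maps follows an idea of Franek and Krčál [14].

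## 2 Preliminaries

A multivalued map is *continuous* if it is both upper and lower semicontinuous. We write $\pi^s_*$ for stable homotopy and $\pi_s^*$ for stable cohomotopy, regarded as unreduced homology and cohomology theories [23]. For $n\ge m$ we identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}\subseteq\mathbb R^n$ and put $E=X\times\mathbb R^n$. For $N\subseteq E$, the symbol $\partial N$ always denotes $N\cap(\partial X\times\mathbb R^n)$.

Let $G\subseteq X\times\mathbb R^m$ be compact. Choose compact polyhedral neighborhoods $N_j$ of $G$ in $E$ such that $N_{j+1}\subseteq\operatorname{int}_E N_j$ and $\bigcap_jN_j=G$. The Čech group
$$\check\pi^s_d(G,\partial G)=\varprojlim\pi^s_d(N_j,\partial N_j)$$
depends neither on the $N_j$ nor on $n$. Projection onto $X$ defines
$$\deg:\check\pi^s_d(G,\partial G)\to\pi^s_d(X,\partial X)=\mathbb Z .$$
The degree of a class in $\check H_d(G,\partial G;\mathbb Z)$ is defined in the same way.

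**Definition 2.1** A *stable selection* of $G$ is an element of $\check\pi^s_d(G,\partial G)$ of degree one.

If $G$ and $\partial G$ are absolute neighborhood retracts, for instance if $G$ is semialgebraic, the Čech group is the ordinary group $\pi^s_d(G,\partial G)$. By the Pontryagin–Thom theorem, a stable selection then exists if and only if there are

- a compact oriented $d$-manifold $M$ with stably trivial tangent bundle,
- a map $\xi:(M,\partial M)\to(X,\partial X)$ of degree one, and
- a continuous map $s:M\to\mathbb R^m$ with $(\xi(u),s(u))\in G$ for all $u\in M$.

A continuous selection is the case $M=X$, $\xi=\mathrm{id}$.

We use the following known results.

**Theorem 2.1** [10, 22] *For a compact neighborhood retract $P\subset S^r$ with $\emptyset\ne P\ne S^r$, there are isomorphisms of reduced groups $\tilde\pi^s_k(P)\cong\tilde\pi_s^{\,r-1-k}(S^r\setminus P)$, natural with respect to inclusions.*

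**Theorem 2.2** [21]

1. *(Freudenthal) If $C$ has the homotopy type of a CW complex of dimension at most $2r-2$, then $[C,S^r]\to\pi_s^r(C)$ is bijective.*
2. *(Borsuk) Let $A$ be closed in a metric space $C$. A map $A\to S^r$ homotopic to the restriction of $\varphi:C\to S^r$ has an extension to $C$ homotopic to $\varphi$.*

**Theorem 2.3** [2, 3]

1. *A compact semialgebraic set has a semialgebraic triangulation in which finitely many given closed semialgebraic subsets are subcomplexes. For rational data it can be computed.*
2. *A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_s\ge0\}$ with polynomials $g_k$.*

**Theorem 2.4** [5, 6] *Consider the problem of deciding, for finite simplicial complexes $A\subseteq P$ and $P'$, whether a given simplicial map $A\to P'$ extends continuously to $P$.*

1. *For fixed $r\ge2$, it is decidable when $P'$ is $(r-1)$-connected and $\dim P\le2r-1$.*
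2. *It is undecidable for $P'=S^2$ and $\dim P=4$.*

Let $n\ge2$ and let $N\subseteq E$ be compact. The *degree* of a class in $\pi_s^{n-1}(E\setminus N)$ is its restriction to a large sphere $\{x\}\times\{|z|=\rho\}$. This integer does not depend on $x$ or $\rho$. Since $E$ is contractible, the coboundary is an isomorphism
$$\pi_s^{n-1}(E\setminus N)\cong\pi_s^n(E,E\setminus N). \tag{2}$$

**Lemma 2.1** *Let $n\ge\max\{m,2\}$. Then $G$ has a stable selection if and only if there are classes $c_j\in\pi_s^{n-1}(E\setminus N_j)$ of degree one such that $c_{j+1}$ restricts to $c_j$. In particular, this holds if $\pi_s^{n-1}(E\setminus G)$ contains a class of degree $\pm1$.*

*Proof* Let $N\subseteq E$ be a compact polyhedron. The quotient $N/\partial N$ lies in the one-point compactification $S^{d+n}$ of $\operatorname{int}X\times\mathbb R^n$. Its complement is the interior of the manifold with boundary $E\setminus N$, so it is homotopy equivalent to $E\setminus N$. Theorem 2.1 gives isomorphisms
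$$\pi_d^s(N,\partial N)\cong\pi_s^{n-1}(E\setminus N),$$
natural in $N$. For $N=X\times B$, with $B$ a cube, the degree identifies each side with $\mathbb Z$. Taking $B$ with $N_1\subseteq X\times B$ shows that the two degrees agree on every $N_j$, up to one common sign. The lemma follows. $\square$

## 3 Mathematical programming with systems of equilibrium constraints of type II

This section characterizes the outcome sets of MPSEC II. The first lemma replaces a system by a path of finite-dimensional fixed point problems.

Let $\Lambda$ be the set of sequences $\lambda=(\lambda_k)_{k\ge1}$ in $[0,1]$ with finitely many nonzero terms. Let $\Lambda_l=[0,1]^l\subset\Lambda$ consist of those with $\lambda_k=0$ for $k>l$. Write $s^+=\max\{s,0\}$.

**Lemma 3.1** *Suppose that the compact set $G\subseteq X\times\mathbb R^m$ contains an outcome set. Then there is a map*
$$(q,b):X\times[0,\infty)\times\Lambda\to\mathbb R^m\times\Lambda,$$
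*continuous on each $X\times[0,\infty)\times\Lambda_l$, with the following properties.*

1. *$b_k(x,t,\lambda)=0$ whenever $k\ge t$.*
2. *For each neighborhood $U$ of $G$ there is $t_U$ such that $t\ge t_U$ and $\lambda=b(x,t,\lambda)$ imply $(x,q(x,t,\lambda))\in U$.*

*Proof* Take a system and a map $p$ whose outcome set lies in $G$. Put $T(x)=\prod_iT_i(x)$. The graph $Z$ of $T$ is closed in $X\times\prod_iT_i(X)$, so it is compact. Let $U_1\supseteq U_2\supseteq\cdots$ be a base of open neighborhoods of $G$.

*Step 1: countably many deviations.* Call $(i,A,W,\alpha)$ a *deviation* if $i\in I$, $A\subseteq X$ is closed, $W\subseteq Y_i$ is open, $\alpha:X\times Y\to[0,1]$ is continuous, and

- $T_i(x)\cap W\ne\emptyset$ for all $x\in A$;
- $\alpha(x,y)>0$ implies $x\in A$ and $f_i(x,y,w)<0$ for all $w\in W$.

At each point $(x,y)\in Z\setminus H$ some deviation has $\alpha=1$. Indeed, there are $i$ and $v\in T_i(x)$ with $f_i(x,y,v)<0$. By (A2), $f_i<0$ on a product $O\times W$ of open neighborhoods of $(x,y)$ and $v$. By lower semicontinuity, $T_i$ meets $W$ on a closed neighborhood $A$ of $x$. Since $X\times Y$ is completely regular, there is a function $\alpha$ that equals $1$ at $(x,y)$ and vanishes outside $O\cap(A\times Y)$.

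The compact set $\{(x,y)\in Z:(x,p(x,y))\notin U_j\}$ misses $H$, so finitely many sets $\{\alpha>1/2\}$ cover it. List the deviations used for all $j$ as $(i_k,A_k,W_k,\alpha_k)$, $k\ge1$. If the list is finite, pad it with deviations having $A=\emptyset$ and $\alpha=0$. For suitable integers $k_j$, the open set
$$O_j=\{(x,y)\in X\times Y:\ (x,p(x,y))\in U_j\ \text{ or }\ \alpha_k(x,y)>\tfrac12\text{ for some }k\le k_j\}$$
contains $Z$. As $Z$ is compact, there is a balanced neighborhood $D_j$ of $0$ in $\prod_iV_i$ such that
$$y\in Y\cap\bigl(T(x)+\underbrace{D_j+\dots+D_j}_{d+2}\bigr)\quad\Longrightarrow\quad(x,y)\in O_j. \tag{3}$$

*Step 2: the maps.* For each $a=(x_a,t_a)\in X\times[0,\infty)$, choose $w^a\in T(x_a)$. For each $k$ choose $v_k^a\in T_{i_k}(x_a)$, with $v_k^a\in W_k$ if $x_a\in A_k$. Choose an open neighborhood of $a$ all of whose points $(x,t)$ satisfy:

- (i) $|t-t_a|<1$;
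- (ii) $T(x_a)\subseteq T(x)+D_j$ for all $j\le t_a+1$;
- (iii) if $k\le t_a+1$ and $x\in A_k$, then $x_a\in A_k$.

Condition (ii) can be met because $T$ is lower semicontinuous and $T(x_a)$ is compact. Condition (iii) can be met because the $A_k$ are closed.

The space $X\times[0,\infty)$ has dimension $d+1$. Hence these neighborhoods have a subordinate locally finite partition of unity $(\beta_a)$ with at most $d+2$ nonzero terms at each point. For $\lambda\in\Lambda$ put $\sigma_i=\sum_{k:\,i_k=i}\lambda_k$ and
$$y_i^a(\lambda)=\frac{(1-\sigma_i)^+w_i^a+\sum_{k:\,i_k=i}\lambda_kv_k^a}{\max\{1,\sigma_i\}},\qquad y(x,t,\lambda)=\sum_a\beta_a(x,t)\,y^a(\lambda).$$
Then $y^a(\lambda)\in T(x_a)$ and $y(x,t,\lambda)\in Y$. Writing $y=y(x,t,\lambda)$, define
$$q(x,t,\lambda)=p(x,y),\qquad b_k(x,t,\lambda)=\min\{1,(t-k)^+\alpha_k(x,y)\}.$$
These maps have the stated continuity and satisfy property 1.

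*Step 3: the fixed points.* Let $\lambda=b(x,t,\lambda)$. Suppose that $\lambda_k>0$ and $\beta_a(x,t)>0$. Then $k<t<t_a+1$ and $\alpha_k(x,y)>0$. Thus $x\in A_k$, and $x_a\in A_k$ by (iii). Consequently $v^a_k\in W_k$ and $f_{i_k}(x,y,v_k^a)<0$.

If $\sigma_i\ge1$ for some $i$, then $y_i$ is a convex combination of such points $v_k^a$ with $i_k=i$. Quasi-convexity gives $f_i(x,y,y_i)<0$, contrary to (A2). So every $\lambda_k$ is less than $1$, which means
$$(t-k)^+\alpha_k(x,y)<1\quad\text{for all }k.$$

Now let $t\ge\max\{j,k_j+2\}$. Then $\alpha_k(x,y)<1/2$ for $k\le k_j$. By (i) and (ii), each $y^a(\lambda)$ with $\beta_a(x,t)>0$ lies in $T(x)+D_j$. Since $T(x)$ is convex and $D_j$ is balanced, (3) gives $(x,y)\in O_j$. Therefore $(x,p(x,y))\in U_j$. $\square$

**Lemma 3.2** *Let $n\ge2$, $Q=[-R,R]^n$, and let $G\subseteq X\times\operatorname{int}Q$ be compact. Then $G$ is the solution set of (1) for some continuous $F$ if and only if the map $z/|z|$ on $X\times\partial Q$ extends to a continuous map $\psi:(X\times Q)\setminus G\to S^{n-1}$.*

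*Proof* We first record an observation:

$(*)$ If $\langle F(x,z),z\rangle>0$ on $X\times\partial Q$, then the solutions of (1) are the zeros of $F$.

Indeed, the choice $v=0$ excludes solutions on $\partial Q$, and in the interior (1) means $F=0$.

Given $\psi$, put $F=\min\{1,\operatorname{dist}(\cdot,G)\}\,\psi$ outside $G$ and $F=0$ on $G$. This map is continuous, and $(*)$ applies.

Conversely, let $G$ be the solution set for $F$, and let $r(x,z)$ be the point of $Q$ nearest to $z-F(x,z)$. Then $z-r(x,z)$ vanishes exactly on $G$. On $X\times\partial Q$, the homotopy $z-s\,r(x,z)$, $0\le s\le1$, has no zero. Normalizing and applying Theorem 2.2(2) gives $\psi$. $\square$

**Theorem 3.1** *Let $G\subseteq X\times\mathbb R^m$ be compact. Let $n\ge\max\{m,d+3\}$, and let $Q=[-R,R]^n$ satisfy $G\subseteq X\times\operatorname{int}Q$. The following are equivalent.*

- *(a) $G$ is an outcome set.*
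- *(b) $G$ contains an outcome set.*
- *(c) $G$ has a stable selection.*
- *(d) The map $z/|z|$ on $X\times\partial Q$ extends to a continuous map $(X\times Q)\setminus G\to S^{n-1}$.*
- *(e) $G$ is the solution set of (1) for some continuous $F:X\times Q\to\mathbb R^n$.*

*Proof* Lemma 3.2 gives (d)$\Rightarrow$(e). For (e)$\Rightarrow$(a), let $p$ be the projection onto the first $m$ coordinates. The implication (a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c). Let $N\subseteq E$ be compact. A *model in $N$* is a continuous map $(q,b):X\times\Lambda_l\to\mathbb R^n\times\Lambda_l$ such that $\lambda=b(x,\lambda)$ implies $(x,q(x,\lambda))\in N$. Following Dold [9], we attach a class to each model. Extend $q$ and $b$ to $X\times\mathbb R^l$ by means of the nearest-point retraction onto $\Lambda_l$, and put
$$\Phi(x,z,\lambda)=\bigl(z-q(x,\lambda),\ \lambda-b(x,\lambda)\bigr).$$
The zeros of $\Phi$ lie in $N\times\Lambda_l$. So $\Phi$ is a map of pairs
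$$(E,E\setminus N)\times(\mathbb R^l,\mathbb R^l\setminus\Lambda_l)\to(\mathbb R^{n+l},\mathbb R^{n+l}\setminus\{0\}).$$
Pull back the generator of $\pi_s^{n+l}$, desuspend $l$ times, and apply (2). The result is a class $\tau_N(q,b)\in\pi_s^{n-1}(E\setminus N)$. By construction it is compatible with enlarging $N$, and it is constant along homotopies of models in $N$. It has two further properties.

First, it has degree one. Choose a cube $B$ that contains $0$ and the range of $q$, with $N\subseteq X\times B$. Then $(sq,sb)$, $0\le s\le1$, is a homotopy of models in $X\times B$. At $s=0$ we have $\Phi(x,z,\lambda)=(z,\lambda)$.

Second, if a model on $\Lambda_{l+1}$ has $b_{l+1}=0$, its restriction to $\Lambda_l$ has the same class. To see this, replace $\lambda_{l+1}$ by $s\lambda_{l+1}$ in the arguments of $q$ and $b$. The zeros of $\Phi$ do not change. At $s=0$, the map $\Phi$ is the product of the map of the restricted model with $\mathrm{id}_{\mathbb R}$.

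Now take $(q,b)$ from Lemma 3.1 and fix $j$. For all large $t$ and all integers $l\ge t$, the restriction of $(q,b)(\cdot,t,\cdot)$ to $X\times\Lambda_l$ is a model in $N_j$. By the properties above, its class $c_j$ depends neither on $l$ nor on $t$, and it has degree one. Computing $c_j$ and $c_{j+1}$ from the same model shows that $c_{j+1}$ restricts to $c_j$. Lemma 2.1 gives (c).

(c)$\Rightarrow$(d). Choose the $N_j$ inside $X\times\operatorname{int}Q$, and take the classes $c_j$ of Lemma 2.1. The set $E\setminus N_j$ deformation retracts onto a compact polyhedron in $\mathbb R^{d+n}$. Such a polyhedron collapses to one of dimension at most $d+n-1$, and $d+n-1\le2n-4$. By Theorem 2.2(1), $c_j$ is represented by a map $\varphi_j:E\setminus N_j\to S^{n-1}$, and $\varphi_{j+1}$ is homotopic to $\varphi_j$ on $E\setminus N_j$.

Put $K_0=X\times\partial Q$ and $K_j=(X\times Q)\setminus\operatorname{int}_EN_j$ for $j\ge1$. These compact sets increase, and $K_j\subseteq E\setminus N_{j+1}$. Since $c_1$ has degree one, the map $\psi_0=z/|z|$ on $K_0$ is homotopic to $\varphi_1|K_0$.

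Suppose that $\psi_{j-1}:K_{j-1}\to S^{n-1}$ is homotopic to $\varphi_j|K_{j-1}$. Then it is also homotopic to $\varphi_{j+1}|K_{j-1}$. By Theorem 2.2(2) it extends to a map $\psi_j$ on $K_j$ homotopic to $\varphi_{j+1}|K_j$. The interiors of the $K_j$ relative to $X\times Q$ cover $(X\times Q)\setminus G$. Hence the $\psi_j$ together define the required continuous extension. $\square$

**Remark** Infinitely many followers, infinite-dimensional strategies, moving constraints and discontinuous $f_i$ therefore give no more outcome sets than one continuous variational inequality in $\max\{m,d+3\}$ variables. We do not claim that this number is optimal.

**Corollary 3.1** *Let $S:X\multimap\mathbb R^m$ have compact graph $G$ and nonempty values that are acyclic in integral Čech cohomology. Then $G$ is an outcome set.*

*Proof* Let $n\ge\max\{m,2\}$, and choose a cube $B\subset\mathbb R^n$ with $G\subseteq X\times B$. By the Vietoris–Begle theorem [21], applied to $G\to X$ and $\partial G\to\partial X$, the inclusion $G/\partial G\subseteq(X\times B)/(\partial X\times B)$ is an isomorphism in Čech cohomology. By Alexander duality in $S^{d+n}$, the inclusion $E\setminus(X\times B)\subseteq E\setminus G$ is an isomorphism in integral homology. It is therefore an isomorphism in stable cohomotopy. So $\pi_s^{n-1}(E\setminus G)$ has a class of degree one. Apply Lemma 2.1 and Theorem 3.1. $\square$

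The next theorem says when the homological degree contains all the information.

**Theorem 3.2**

1. *Let $d\le3$. A compact set $G\subseteq X\times\mathbb R^m$ is an outcome set if and only if $\check H_d(G,\partial G;\mathbb Z)$ contains a class of degree one.*
2. *Let $d>m\ge2$, let $\gamma:S^{d-1}\to S^{m-1}$ be continuous, and put*
$$G_\gamma=\{(x,\gamma(x/|x|)):x\in X\setminus\{0\}\}\cup(\{0\}\times S^{m-1}).$$
*Then $G_\gamma$ carries an integral homology class of degree one. It is an outcome set if and only if $\gamma$ is stably null-homotopic.*
3. *For every $d\ge4$, some compact semialgebraic set carries an integral homology class of degree one and contains no outcome set.*

*Proof* (1) Necessity follows, for every $d$, from Theorem 3.1 and the Hurewicz map.

For sufficiency, let $P_j=N_j/\partial N_j$. Every class in $H_d(P_j;\mathbb Z)$ with $d\le3$ is represented by a map from a closed oriented $d$-manifold [24]. Such manifolds are stably parallelizable. Hence the Hurewicz map $\tilde\pi_d^s(P_j)\to H_d(P_j;\mathbb Z)$ is onto. It is a rational isomorphism between finitely generated groups, so its kernel is finite.

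Given a compatible sequence of homology classes of degree one, their preimages thus form an inverse sequence of nonempty finite sets. Any element of its limit is a stable selection.

(2) The set $G_\gamma$ is the mapping cylinder of $\gamma$. The quotient $G_\gamma/\partial G_\gamma$ is the mapping cone $C_\gamma$, and its projection onto $X/\partial X=S^d$ collapses $S^{m-1}$. In the exact sequence
$$\tilde\pi^s_d(C_\gamma)\xrightarrow{\deg}\mathbb Z\to\tilde\pi^s_{d-1}(S^{m-1}),$$
the second map sends $1$ to $\pm[\gamma]$. So a stable selection exists if and only if $[\gamma]=0$. In the corresponding homology sequence the last group vanishes, because $d>m$.

(3) In (2), take $m=d-1$ and let $\gamma$ be the $(d-4)$-fold suspension of the Hopf map. This map can be taken semialgebraic, and it is stably essential. Apply the equivalence of (a) and (b) in Theorem 3.1. $\square$

**Remark** For $d=4$, write $x=(u,w)\in\mathbb C^2$. The set in (3) is then the graph of the solution map of the lower-level problem
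$$\max_{z\in S^2}\ \bigl\langle(2u\bar w,\ |u|^2-|w|^2),\,z\bigr\rangle .$$
The solution is unique for every $x\ne0$. Nevertheless, no system satisfying (A1) and (A2) has all its outcomes among these solutions.

A nonconvex lower-level problem is often replaced by its stationarity condition. On a closed manifold, Theorem 3.1 determines when this condition can always be rewritten as a system.

**Corollary 3.2** *Let $M\subset\mathbb R^m$ be a compact connected smooth submanifold without boundary. For $\varphi:X\times M\to\mathbb R$ whose gradient $\nabla\varphi$ along $M$ is jointly continuous, put*
$$G^\varphi=\{(x,z)\in X\times M:\nabla\varphi(x,z)=0\}.$$
*Then $G^\varphi$ is an outcome set for all $d$ and all $\varphi$ if and only if $\chi(M)=\pm1$. If $\chi(M)\neq\pm1$, this fails for $d=m$ and $\varphi(x,z)=\langle x,z\rangle$.*

*Proof* Let $n\ge\max\{m,2\}$. Let $W$ be an open tubular neighborhood of $M$ in $\mathbb R^n$, with nearest-point map $\rho$. On $X\times W$ put
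$$F(x,z)=(z-\rho(z))+\nabla\varphi(x,\rho(z)).$$
The two summands are orthogonal, so the zero set of $F$ is $G^\varphi$. By excision and (2), $F$ defines a class in $\pi_s^{n-1}(E\setminus G^\varphi)$. Its degree is the Brouwer degree of $F(x,\cdot)$ on $W$, which is $\chi(M)$ by the Poincaré–Hopf theorem [19, §6]. If $\chi(M)=\pm1$, Lemma 2.1 and Theorem 3.1 apply.

For $d=m$ and $\varphi=\langle x,z\rangle$, rescale $X$ radially onto the unit ball. Then $G^\varphi$ becomes the normal disc bundle of $M$ in $\mathbb R^m$. This is a connected oriented $m$-manifold with boundary $\partial G^\varphi$, so $H_m(G^\varphi,\partial G^\varphi;\mathbb Z)$ is generated by the fundamental class. On the boundary, the projection $(x,z)\mapsto x$ is the Gauss map of a tube around $M$, of degree $\pm\chi(M)$ [19, §6]. All degrees are therefore multiples of $\chi(M)$. $\square$

## 4 Mathematical programming with Nash equilibrium constraints

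We now turn to MPNEC. A *binary game over $X$* has finitely many players $j$, each choosing a probability $y_j\in[0,1]$ and maximizing
$$y_j\,\Delta_j(x,y),\qquad \Delta_j(x,y)=\ell_j(x)+P_j(y).$$
Here $\ell_j$ is linear, and $P_j$ is a polynomial that is affine in each variable and independent of $y_j$. This is the mixed extension of a finite game in which the leader pays player $j$ the amount $\ell_j(x)$ for using one of two actions. The game is *polymatrix* if all $P_j$ are affine. It *represents* the set
$$\{(x,y_1,\dots,y_m):\ x\in X,\ y\text{ is a Nash equilibrium at }x\}.$$
A set is *polyhedral* if it is a finite union of polytopes.

**Lemma 4.1** *Let $G$ be semialgebraic and satisfy condition (d) of Theorem 3.1. Then the map $F$ in (e) can be chosen semialgebraic. If $G$ is polyhedral, it can be chosen piecewise affine.*

*Proof* Triangulate $X\times Q$ semialgebraically, and linearly in the polyhedral case, with $G$ and $X\times\partial Q$ as subcomplexes. We identify $X\times Q$ with this complex. After barycentric subdivision, $G$ is a full subcomplex. Let $K$ be the union of the simplices disjoint from $G$. Then $K$ contains $X\times\partial Q$. Every simplex is the join of a face in $G$ and a face in $K$, one of which may be empty.

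Let $\psi$ be the extension in (d). Subdivide $K$ until $\psi$ has oscillation less than $1$ on each of its simplices, and extend this subdivision by joins. Let $F$ be affine on simplices, with $F=0$ at the vertices of $G$ and $F=\psi$ at the vertices of $K$.

On $K$ we have $|F-\psi|<1$, so $\langle F,\psi\rangle>0$. At a point $(1-s)a+sc$ of a join, with $a\in G$ and $c\in K$, the value of $F$ is $sF(c)$. Thus $F$ vanishes exactly on $G$, and $(*)$ applies. $\square$

Put $\kappa(s)=\min\{1,s^+\}$. A *lattice polynomial* is an expression formed from variables and real constants by sums, products and maxima. It is *linear* if its only products are multiplications by constants. The next lemma is the standard simulation of arithmetic by games [8, 11], written with parameters.

**Lemma 4.2** *Let $L_1,\dots,L_r$ be lattice polynomials. The set of $(x,u)\in X\times[0,1]^r$ satisfying*
$$u_k=\kappa(L_k(x,u)),\qquad k=1,\dots,r, \tag{4}$$
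*is represented by a binary game. If all $L_k$ are linear, the game can be chosen polymatrix.*

*Proof* Suppose first that each $L_k$ is the sum of a linear function of $x$ and a polynomial in $u$ that is affine in each variable. Introduce players $u_k$ and $w_k$ with
$$\Delta_{u_k}=2w_k-1,\qquad\Delta_{w_k}=L_k(x,u)-u_k .$$
In equilibrium, $L_k>u_k$ forces $w_k=1$ and then $u_k=1$. Likewise, $L_k<u_k$ forces $w_k=0$ and then $u_k=0$. So (4) holds in all cases. Conversely, a solution of (4) becomes an equilibrium if we put $w_k=1$ when $L_k>1$, $w_k=0$ when $L_k<0$, and $w_k=1/2$ otherwise.

In general, write each $L_k$ as a tree of subexpressions. Let $C>0$ bound all subexpressions in absolute value on $X\times[0,1]^r$. Encode the value $e$ of each node by a new variable $(e+C)/(2C)\in[0,1]$. For a leaf, a sum or a product, this variable satisfies an equation of the special form above, because different children have different variables. For a maximum, use one more variable and the identity
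$$\max\{e_1,e_2\}=e_1+2C\,\kappa\!\left(\frac{e_2-e_1}{2C}\right).$$
By induction from the leaves, these equations force the new variables to take their intended values. The enlarged system therefore projects exactly onto the solution set of (4). If the $L_k$ are linear, all the expressions used are affine. $\square$

**Theorem 4.1** *Let $G\subseteq X\times[0,1]^m$ be compact.*

1. *$G$ is represented by a binary game if and only if it is semialgebraic and has a stable selection. These conditions are also necessary for $G$ to be a coordinate projection of the mixed equilibrium graph of any finite game with payoffs polynomial in $x$.*
2. *$G$ is represented by a polymatrix binary game if and only if it is polyhedral and has a stable selection.*

*Proof* The mixed extension of a finite game is a system, so a stable selection is necessary by Theorem 3.1. The projection of its equilibrium graph is semialgebraic by the Tarski–Seidenberg theorem. In a polymatrix binary game, the equilibrium graph is a finite union of polytopes, and so is its projection.

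For sufficiency, let $n=\max\{m,d+3\}$ and $Q=[-2,2]^n$. Take $F$ from Theorem 3.1 and Lemma 4.1. The solution set of (1) depends only on the signs of the components $F_k$. By Theorem 2.3(2),
$$\{F_k\le0\}=\bigcup_a\bigcap_b\{g_{ab}\ge0\}$$
for finitely many polynomials $g_{ab}$. This is the zero set of the nonnegative lattice polynomial
$$\delta_k=\min_a\sum_b(-g_{ab})^+ .$$
Define $\delta_k'$ in the same way from $\{F_k\ge0\}$. Then $\tilde F_k=\delta_k-\delta_k'$ has the same sign as $F_k$ throughout $X\times Q$. In the polyhedral case the $g_{ab}$ can be taken affine, so $\tilde F_k$ is a linear lattice polynomial.

Substitute $z_k=4u_k-2$. Then (1) is equivalent to
$$u_k=\kappa\bigl(u_k-\tilde F_k(x,z)\bigr),\qquad k=1,\dots,n .$$
Add variables $u_k'=\kappa(4u_k-2)$ for $k\le m$. At a solution we have $(x,z)\in G$, so $u_k'=z_k$. Apply Lemma 4.2 and list the players $u_1',\dots,u_m'$ first. $\square$

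**Remark** By Corollary 3.1, Theorem 4.1 applies to every semialgebraic map $X\multimap[0,1]^m$ with closed graph and nonempty integrally acyclic values. Over a cube, this contains the convex-valued theorem of Levy [16].

In the next corollary, bounded outcomes are rescaled affinely into a unit cube.

**Corollary 4.1**

1. *For $d=1$, a compact semialgebraic set is represented by a binary game if and only if it contains a path joining its fibres over $-1$ and $1$.*
2. *Regard $X=[-1,1]^2$ as a subset of $\mathbb C$, and let $G_k=\{(x,z):z^k=x\}$. For $k\ge2$, the set $G_k$ contains no outcome set. The union $G_2\cup G_3$ is represented by a binary game.*
3. *Let $X$ be the cube of real symmetric $k\times k$ matrices with entries in $[-1,1]$. The set of pairs $(x,z)$ in which $z$ is the orthogonal projector onto an eigenline of $x$ is represented by a binary game if and only if $k$ is odd.*

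*Proof* (1) Such a path is a class of degree one. If no path component meets both end fibres, every class has degree zero.

(2) The set $G_k$ is a disc mapping to $X$ with degree $k$, so its classes have degrees in $k\mathbb Z$. The union $G_2\cup G_3$ has a class of degree $3-2=1$. Apply Theorems 3.1, 3.2 and 4.1.

(3) The rank-one projectors form a copy $M$ of $\mathbb RP^{k-1}$ in the space of symmetric matrices. The set in question is $G^\varphi$ for $\varphi(x,z)=\operatorname{tr}(xz)$. After radial rescaling of $X$, this is the linear family of Corollary 3.2. Finally, $\chi(M)$ is $1$ for odd $k$ and $0$ for even $k$. $\square$

The last theorem shows that allowing unobserved followers makes the difference between a decidable and an undecidable problem.

**Theorem 4.2**

1. *Fix $d$ and $m$. There is an algorithm that decides whether a compact semialgebraic set $G\subseteq X\times[0,1]^m$, given by polynomials with rational coefficients, is an outcome set. Equivalently, it decides whether $G$ is represented by a binary game.*
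2. *Let $d=9$ and $Q=[-1,1]^3$. No algorithm decides whether a rational polyhedral set $G\subseteq X\times\operatorname{int}Q$ is the solution set of (1) for some continuous $F:X\times Q\to\mathbb R^3$.*

*Proof* (1) Let $n=\max\{m,d+3\}$ and $Q=[-2,2]^n$. By Theorem 2.3(1), we can compute the complex $K$ in the proof of Lemma 4.1 and its subcomplex $A=X\times\partial Q$. The set $(X\times Q)\setminus G$ retracts onto $K$ along the joins. The map $z/|z|:A\to S^{n-1}$ is a homotopy equivalence. So condition (d) of Theorem 3.1 holds if and only if the identity of $A$ extends to a map $K\to A$. Since $A$ is $(n-2)$-connected and $\dim K\le d+n\le2(n-1)-1$, Theorem 2.4(1) applies.

(2) Let $A\subseteq P$ and $g:A\to S^2$ be an instance of Theorem 2.4(2). Identify $S^2$ with $\partial Q$ by a fixed rational piecewise linear homeomorphism. Embed the four-dimensional complex $P$ linearly in $X$ with rational vertices. After subdivision, $A$ is full and $g$ is affine on its simplices. Extend $g$ to a map $\bar g:P\to Q$, affine on simplices, by sending the remaining vertices to $0$. Then $\bar g^{-1}(\partial Q)=A$.

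Let $L$ be the union of $X\times\partial Q$ and the graph of $\bar g$. Compute a rational triangulation of $X\times Q$ in which $L$ is a full subcomplex. Let $G$ be the union of the simplices disjoint from $L$. Then $(X\times Q)\setminus G$ retracts onto $L$. By Lemma 3.2, $G$ is a solution set of (1) if and only if $z/|z|$ extends from $X\times\partial Q$ to $L$. This happens if and only if $g$ extends to a map $P\to S^2$. $\square$
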